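# Identifying Demand and Setting Reserve Prices from Timestamped Bid Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** In an open-outcry auction, a losing bid only bounds a valuation from below, and buyers who are overtaken before they act are never counted. The standard remedy for the missing count assumes that several losing bids equal valuations. We ask whether the timestamped bid log makes that assumption unnecessary.

**Methodology/results.** We assume independent draws from a continuous private-value distribution, an unobserved and independent number of bidders, and the two behavioral rules of Haile and Tamer. Each bidder acts on her valuation, the public log, and private randomization, and her bid times have no atoms. Timing and jump bids are otherwise arbitrary and unknown. With no minimum increment and a positive probability of two or more bidders, the law of the log point identifies both the valuation distribution and the distribution of the number of bidders. With a minimum increment $\Delta$ and a support condition on potential challengers, it determines the distribution of the winner's valuation to within $2\Delta$ over the range of candidate reserves. This yields a secret reserve that loses at most $4\Delta$, provided bidding does not respond to the reserve and an unmet reserve is offered to the high bidder. An explicit bound covers models that fit the log only approximately.

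**Managerial implications.** Under these conditions, a platform can fit a flexible bidding model to complete logs and use it to set reserves. It need not count potential buyers, decide which bids are truthful, or recover the strategies that bidders use.

## 1. Introduction

A seller who knows the distribution $F$ of bidders' valuations has a simple rule for the reserve price. If her own value is $v_0$ and $F$ is regular with density $f$, the optimal reserve solves

$$
r^*=v_0+\frac{1-F(r^*)}{f(r^*)} \tag{1}
$$

(Myerson 1981; Riley and Samuelson 1981). Learning $F$ from ascending auctions faces two obstacles. Bidders wait and jump, so their last bids may lie far below their valuations. The number $N$ of potential bidders is also unobserved, because many are priced out before they bid.

Each obstacle has a classical treatment. Haile and Tamer (2003) assume only that bidders never bid above their valuations and never let a rival win at a price they could profitably beat. They observe $N$ and obtain bounds on $F$. Song (2004) dispenses with $N$ and obtains point identification, but needs two bids that equal valuation order statistics.

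Foster and Ødegaard (2026) meet both obstacles when setting reserves for online vehicle auctions. They follow Song and use a retention rule to select bids that plausibly reveal valuations. The rule discards about a quarter of their auctions, and they name it as a possible source of bias. Their data, however, record the time, amount, and author of every bid. We show that such a record can overcome both obstacles at once.

We keep symmetric independent private values and the two Haile–Tamer rules. We add that bidders act independently given their valuations and the log, and that no bidder can hit an exact instant with positive probability. High-value bidders may arrive early or late, jump by any amount, and react to one another in any way. No equilibrium condition is imposed.

The argument rests on an exchange. Suppose two models generate the same law of logs. Take the current leader from one model and let her play against the challengers from the other. Because the two sides interact only through the log, the mixed auction generates that same law. Because the side with the higher valuation wins, up to the increment, each model's challengers measure the other model's leader on the true dollar scale. We develop this observation into three contributions.

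1. **Point identification.** With no minimum increment, a continuous $F$, and $\Pr(N\ge2)>0$, the law of the log determines $F$ and the law of $N$ (Theorem 1). The conclusion can fail if bidders can time their bids exactly or share an unrecorded clock.
2. **Minimum increments.** With increment $\Delta$ and a support condition on challengers, the log determines the distribution of the winner's valuation to within $2\Delta$ on the relevant range, however large the jump bids are. In the secret-reserve mechanism of Foster and Ødegaard, it determines a reserve that loses at most $4\Delta$ (Corollary 1).
3. **Stability.** In that mechanism, the loss from using any admissible fitted model is bounded in terms of its Hellinger error on logs and a measure of challenger overlap (Theorem 2). With Poisson participation, a density bounded below, and moment conditions, the loss beyond $4\Delta$ vanishes at a polynomial rate in that error (Corollary 2).

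Section 2 reviews related work. Section 3 presents the model and results, and Section 4 concludes. Proofs are in Appendix A.

## 2. Literature Review

One stream of work identifies demand from order statistics. Athey and Haile (2002) treat observed bidder counts. Song (2004) removes the count by conditioning one order statistic on another. Freyberger and Larsen (2022) and Luo and Xiao (2023) also recover the distribution of the count and allow forms of unobserved heterogeneity, which we do not. Point identification in this stream requires designated bids to equal valuations. Our results hold even if no bid ever equals a valuation.

A second stream leaves bidding behavior incomplete. Chesher and Rosen (2017) characterize the sharp identified set in the Haile–Tamer model, and Kim, Kim, and Pal (2026) extend the analysis to sequential sales. These papers use each bidder's highest bid and the bidder count. Theorem 1 is consistent with their sharpness results, since it uses richer data and the independence of bidders' actions given those data. Barkley, Groeger, and Miller (2021) study a different departure from the button auction, in which bidders may run out of opportunities to bid.

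A third stream uses the course of the auction together with a specific model of it. Hickman, Hubbard, and Paarsch (2017) and Platt (2017) infer participation from observed bidders who arrive in random order. Mukherjee et al. (2023) use the path of standing prices under Poisson arrivals and a single truthful bid per buyer. Nekipelov (2008) identifies a continuous-time equilibrium model. We leave the arrival process, its dependence on valuations, and the bid amounts unspecified. We know of no earlier point identification result at this level of generality.

The exchange argument has precedents in other fields. That an opponent faces only a player's behavior strategy is the idea behind Kuhn's (1953) theorem. Lemma 2 adapts the cut-and-paste and Pythagorean inequalities of Bar-Yossef et al. (2004) from communication protocols to continuous-time auctions. Recovering independent components from the outcome of a contest also recalls Meilijson (1981), although there the value at which the contest ends is observed. What is new here is the use of exchanged bidders to identify valuations, the argument that then identifies market size, and the resulting guarantee for the reserve.

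## 3. Model, Identification, and Estimation

Everything may be read conditionally on an observed listing description, which we suppress. A tilde marks objects belonging to a second model. We write $d_H(P,\tilde P)^2=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$ for the squared Hellinger distance and use the fact that $|P(E)-\tilde P(E)|\le d_H(P,\tilde P)$ for every event $E$.

### 3.1 Valuations and Bidding

The number of potential bidders $N\in\{0,1,2,\dots\}$ has generating function $\varphi(z)=\mathbb E z^N$. Independently of $N$, valuations are independent draws from a continuous distribution function $F$ with $F(0)=0$. The opening price is normalized to zero, so $N$ counts buyers whose valuations exceed it. No density, moment, or connected support is required.

A *history* $h$ is a finite list of bids, each with a time, an amount, and a bidder label. Labels are assigned in order of first appearance, and a bidder without one is *silent*. The standing price $p(h)$ is the last amount, or zero if $h$ is empty. The author of the last bid is the *leader*. A known deadline $\tau(h)\le\infty$ follows the last bid and may depend on the history, as it does under a soft close.

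At each history, every bidder independently draws a *plan* from a measurable kernel $\sigma(\cdot\mid v,h,i)$. Here $v$ is her valuation and $i$ is her label, with $i=0$ if she is silent. A plan is either a pass, to which we assign time $\infty$, or a bid at a future time before the deadline. The amount $b$ must satisfy $b>p(h)$ and $b\ge p(h)+\Delta$, where $\Delta\ge0$ is the known minimum increment. The leader passes. The earliest planned bid is executed, and everyone then plans afresh. The auction ends when all bidders pass.

**Assumption 1 (Bidding).** For every $(v,h,i)$:

- (a) A planned amount is at most $v$.
- (b) A bidder other than the leader does not pass if $v>p(h)+\Delta$.
- (c) No single finite time is planned with positive probability.

Parts (a) and (b) are the Haile–Tamer rules, stated for strategies. Part (c) holds whenever reaction times contain continuous noise, however small.

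A *structure* is a triple $\mathcal S=(F,\varphi,\sigma)$ that satisfies Assumption 1 and under which the auction almost surely ends after finitely many bids. All three components are unknown. The analyst observes the law $P$ of the final history $L$, the *log*, including empty logs. Let $B$ be the winning bid and $V^*$ the winner's valuation, both zero if nobody bids.

### 3.2 Exchanging Bidders between Structures

Conditioning on $h$ means conditioning on the auction beginning with $h$. Let $k(v,h)$ be the probability that a bidder with valuation $v$ stays silent along $h$. It is the product, over the bids in $h$, of her probabilities of planning a later time at the preceding history. Put $q(h)=\int k(v,h)\,dF(v)$.

**Lemma 1 (Independence given the history).** *At almost every history $h$ with $m$ labels, the valuations of the labeled bidders are independent of one another and of the silent group. The size of the silent group has generating function*

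$$
z\mapsto\varphi^{(m)}(q(h)z)/\varphi^{(m)}(q(h)).
$$

*Given its size, its valuations are independent with law $k(v,h)\,dF(v)/q(h)$. The group is empty if $q(h)=0$.*

*Proof.* See Appendix A.

Call a nonempty history *regular* if the conclusion of Lemma 1 holds there, the leader's valuation is almost surely at least $p(h)$, and the auction almost surely ends. Almost every nonempty history is regular.

At a regular history, the bidders form two independent sides. Side $A$ is the leader, whose valuation $V$ has conditional law $\nu_h$. Side $C$ comprises all her challengers, labeled or silent. Let $W$ be their highest valuation, or zero if there are none.

If $h$ is regular for two structures, we can continue the auction with either $A$ or $\tilde A$ facing either $C$ or $\tilde C$. The sides are drawn independently, and each follows the strategy of its own structure. In all four pairings, Assumption 1(a) and (b) give

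$$
\text{side }A\text{ wins}\ \Rightarrow\ W\le V+\Delta,
\qquad
\text{side }A\text{ loses}\ \Rightarrow\ V\le W+\Delta. \tag{2}
$$

A mixed pairing might never end, which we count as a third outcome. Let $D(h)$ be the Hellinger distance between the laws of the continuation under $\mathcal S$ and $\tilde{\mathcal S}$.

**Lemma 2 (Exchange).** *Let $h$ be regular for both structures. Start from either structure and replace one side by its counterpart from the other. The joint law of the continuation and the retained side's valuation, $V$ or $W$, moves by at most $\sqrt2\,D(h)$ in Hellinger distance.*

*Proof.* See Appendix A.

The distance $D(h)$ concerns observable bids alone, whereas the conclusion concerns a latent valuation.

### 3.3 Identification of Valuations and Market Size

**Theorem 1 (Point identification).** *Let $\Delta=0$, and let $\mathcal S$ be a structure with $\Pr(N\ge2)>0$. Every structure $\tilde{\mathcal S}$ with the same law of the log has $\tilde F=F$ and $\tilde\varphi=\varphi$.*

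*Proof.* See Appendix A.

The log therefore determines the reserve in equation (1) and every other functional of the two demand primitives. These include the expected number of buyers who wanted the object and never bid.

The proof applies Lemma 2 immediately after the opening bid. This identifies the joint law of the opener's time and valuation, together with her probability of winning given both. Any alternative law of $N$ must reweight early and late bidders to match the first object. A rearrangement inequality shows that the reweighting moves the winning probability in the direction opposite to the one needed to match the second.

The timing assumptions cannot simply be dropped. Let valuations lie in $(0,1)$, and let every bidder plan to open at time $1-v$ with a bid of $v$. Only the highest bidder ever bids. The markets

$$
N=4,\ F(v)=v
\qquad\text{and}\qquad
N=2,\ F(v)=v^2
$$

then generate the same law of logs, although equation (1) with $v_0=0$ gives reserves of $1/2$ and $1/\sqrt3$. Only Assumption 1(c) fails. The bidders are reproducing a Dutch auction, whose ability to conceal losers' information is familiar (Brandt and Sandholm 2008).

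Adding one common, unrecorded, continuously distributed delay to all opening times preserves this equivalence. Each bidder's time then has no atoms, but plans are no longer independent.

### 3.4 The Reserve Rule with Increments and Estimation Error

A positive increment can hide small differences in valuations, and an estimated model never matches $P$ exactly. We treat both issues for the platform mechanism of Foster and Ødegaard (2026, Appendix B), without their requirement that the price equal the second-highest valuation.

**Assumption 2 (Secret reserve).** Participation and bidding do not depend on the secret reserve $r$. If there is a winning bid $B\ge r$, the object sells at $B$. Otherwise the high bidder, if any, is offered the price $r$ and accepts exactly when $V^*\ge r$. An unsold object is worth $v_0\ge0$ to the seller.

The seller chooses $r$ from a bounded interval $[v_0,\bar r]$. Since $B\le V^*$, her payoff is $v_0+(B-r)_++(r-v_0)\mathbf 1\{V^*\ge r\}$. Subtracting $v_0+B$, which does not depend on $r$, gives the continuous objective

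$$
\Pi(r)=(r-v_0)S^*(r)-\mathbb E\min(B,r),
\qquad S^*(r)=\Pr(V^*>r). \tag{3}
$$

The *loss* of a reserve $r$ is $\max_{[v_0,\bar r]}\Pi-\Pi(r)$.

Only $S^*$ in equation (3) is unobserved. The log is informative about the winner's valuation at those levels where she could have been challenged. For $\eta>0$, define the *overlap* of the true structure by

$$
\kappa_\eta(h)=\inf_{p(h)\le y\le\bar r}\Pr\bigl(y+\Delta<W\le y+\Delta+\eta\mid h\bigr),
$$

with $\kappa_\eta(h)=1$ if $h$ is empty or $p(h)>\bar r$. Thus $\kappa_\eta(L)$ is evaluated just after the final bid, before it is known that nobody will respond.

**Theorem 2 (Fit to the log controls the loss).** *Let $\Delta\ge0$. Let $\mathcal S$ be the true structure and $\tilde{\mathcal S}$ any structure, and put $\varepsilon=d_H(P,\tilde P)$. For any $\eta>0$ and $\kappa\in(0,1]$, set*

$$
s=2\Delta+\eta,
\qquad
e=\frac{6\varepsilon}{\sqrt\kappa}+P\bigl(\kappa_\eta(L)<\kappa\bigr).
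$$

*(i) For every $y\in[0,\bar r]$,*

$$
S^*(y+s)\le\tilde S^*(y)+e,
\qquad
\tilde S^*(y+s)\le S^*(y)+e. \tag{4}
$$

*(ii) Under Assumption 2, if $\tilde r$ maximizes $\tilde\Pi$ on $[v_0,\bar r]$, then the reserve $\hat r=\max(v_0,\tilde r-s)$ has loss at most $2s+2\bar r e$.*

*Proof.* See Appendix A.

The fitted structure may have the wrong $F$, the wrong market size, and the wrong strategies. The length of the log and the size of the jumps enter the bound only through the overlap, which is positive under simple conditions.

**Corollary 1 (Identification up to the increment).** *Suppose that $N$ has unbounded support and $F$ is strictly increasing on $[0,u]$ for some $u>\bar r+\Delta$. Suppose also that, for every $v$, $h$, and $t<\tau(h)$, a silent bidder plans a time later than $t$ with positive probability. Then $\kappa_\eta(L)>0$ almost surely for all small $\eta$. For every structure with $\tilde P=P$, both parts of Theorem 2 hold with $s=2\Delta$ and $e=0$. In particular, under Assumption 2, the loss is at most $4\Delta$.*

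*Proof.* See Appendix A.

The shift $2\Delta$ is within a factor of two of the best possible. Suppose bids lie on the grid $\Delta\mathbb N$ and strategies depend on $v$ only through $\lfloor v/\Delta\rfloor$. Moving almost all the mass of $F$ from the bottom of each grid cell to its top leaves $P$ unchanged. Hence (4) with $e=0$ can fail for any $s<\Delta$.

### 3.5 Estimation

Theorem 2 converts any Hellinger guarantee for a fitted structure into a guarantee for the reserve. We give one explicit case.

**Corollary 2 (A polynomial rate).** *Let Assumption 2 hold. Suppose that $N$ is Poisson with positive mean, $F$ has a density bounded away from zero on $[0,\bar r+\Delta+1]$, and the number of bids has finite mean. Suppose also that $k(v,L)\ge K(L)$ for all $v$, where $\mathbb E\,K(L)^{-\gamma}<\infty$ for some $\gamma>0$.*

*(i) There is a constant $c_0$, depending only on $\mathcal S$, $\bar r$, $K$, and $\gamma$, with the following property. If a structure satisfies $d_H(P,\tilde P)\le\varepsilon_0$ with $\varepsilon_0\in(0,1]$, then the reserve of Theorem 2 with $\eta=\varepsilon_0^{2\gamma/(4\gamma+1)}$ has loss at most $4\Delta+c_0\eta$.*

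*(ii) Fit $J$ independent logs by maximum likelihood over $M$ structures that include the truth, where $J\ge2\log(M/\delta)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the reserve in (i) with $\varepsilon_0^2=2\log(M/\delta)/J$ has loss at most*

$$
4\Delta+c_0\left(\frac{2\log(M/\delta)}{J}\right)^{\gamma/(4\gamma+1)}.
$$

*Proof.* See Appendix A.

The condition on $K$ holds, for example, if there is no deadline, silent bidders bid at bounded hazard rates, and the time of the last bid has a finite exponential moment. The fitted structures need not be Poisson.

## 4. Conclusion

When bidders with independent private values interact only through a public record, that record carries more information about demand than their final bids suggest. With no minimum increment, atomless timing, and some competition, it determines both the valuation distribution and the distribution of market size. With increments and overlap, any admissible model that fits it well supplies a secret reserve whose loss is at most about four increments. For a text-based system such as that of Foster and Ødegaard (2026), this suggests training on the likelihood of the complete log, with the Haile–Tamer rules built into the model of bidding.

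The results have several limits. Unobserved quality, unrecorded communication, or unrecorded information about $N$ can destroy the independence in Lemma 1. We treat timestamps as exact and cover neither hidden proxy bids nor bidders who leave while the price is still attractive. Theorem 1 establishes uniqueness and gives no convergence rate for $F$ or $\varphi$. Finally, we have not addressed the computation of the likelihood estimator or applied it to data.

## Appendix A. Proofs

All spaces below are standard Borel. Conditional distributions and Radon–Nikodym derivatives of finite kernels can therefore be chosen jointly measurable (Kallenberg 2017, Chapter 1). By Assumption 1(c), ties in time have probability zero.

### Proof of Lemma 1

Put $w_m(n)=\Pr(N=n+m)\,(n+m)!/n!$. The stated generating function gives a silent group of size $n$ a probability proportional to $w_m(n)q(h)^n$. The claim holds at the empty history. Suppose it holds at $h$, let $h'$ add a bid at time $t$, and write $q=q(h)$ and $q'=q(h')$.

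If a labeled bidder makes this bid, all $n$ silent bidders must have planned later times. This has probability $(q'/q)^n$, so the weight of $n$ becomes $w_m(n)(q')^n$.

If a silent bidder makes it, there are $n$ candidates, and the other $n-1$ must have planned later times. The weight of having $n-1$ silent bidders left is then proportional to

$$
n\,w_m(n)(q')^{n-1}=w_{m+1}(n-1)(q')^{n-1}.
$$

In both cases the author is conditioned on her own plan, and each other bidder is conditioned on her own planned time exceeding $t$. These separate conditionings preserve independence and do not depend on $n$. For a bidder who remains silent, they replace $k(v,h)$ by $k(v,h')$. ∎

### Proof of Lemma 2

The *state* of a side lists its members' valuations and labels. Its *plan* is the earliest plan of its members, with the label that bid would carry.

For each of the four sides, define a law of its state at every extension of $h$, starting from its conditional law at $h$:

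- When the side bids, condition on its plan being that bid, and attach the label to the member who made it.
- When the opposing side bids at time $t$, condition on its own planned time exceeding $t$.
- When the auction ends, condition on its passing.

Make an arbitrary choice where a conditioning is undefined. This construction does not refer to the opponent's strategy or valuation law.

By induction on the number of bids, in any pairing the two states are conditionally independent given the history, with the laws just defined. Indeed, plans are drawn independently, and each observation imposes one condition on each side's plan. Write $K_A(\cdot\mid h')$ and $K_C(\cdot\mid h')$ for the resulting laws of the plans at an extension $h'$. A next bid $\beta$ at time $t$ has law

$$
K_A(d\beta\mid h')\,K_C(\text{time}>t\mid h')
\quad\text{or}\quad
K_C(d\beta\mid h')\,K_A(\text{time}>t\mid h'),
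$$

according to the side that its label identifies. The auction ends with probability $K_A(\text{pass}\mid h')K_C(\text{pass}\mid h')$.

Restrict the kernel $K_A+K_{\tilde A}+K_C+K_{\tilde C}$ to bids, compose it $n$ times, and sum over $n\ge0$. This gives a $\sigma$-finite measure $\omega$ on finite continuations. Relative to $\omega$, every factor in the density of a completed continuation belongs to one side. There are thus nonnegative functions $a,\tilde a,c,\tilde c$ such that the four pairings have densities $ac$, $\tilde ac$, $a\tilde c$, and $\tilde a\tilde c$. Each integrates to at most one, and the first and last integrate to one.

Since $c+\tilde c\ge2\sqrt{c\tilde c}$,

$$
\int\sqrt{a\tilde a}\,c\,d\omega+\int\sqrt{a\tilde a}\,\tilde c\,d\omega
\ \ge\ 2\int\sqrt{ac\,\tilde a\tilde c}\,d\omega=2-D(h)^2.
$$

Each term on the left is at most one by Cauchy–Schwarz. Each is therefore at least $1-D(h)^2$.

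The pairings $(A,C)$ and $(\tilde A,C)$ have the same conditional law of $W$ given a completed continuation, and the first ends almost surely. The squared Hellinger distance between their joint laws of $W$ and the continuation is thus

$$
2-2\int\sqrt{a\tilde a}\,c\,d\omega\le2D(h)^2.
$$

The other cases follow by interchanging the structures or the sides. ∎

### Proof of Theorem 1

Let $\mu$ be the joint law of one bidder's planned time $T$ at the empty history and her valuation $V$. By Assumption 1, $T$ is finite and has no atoms given $V$. Define

$$
q(t)=\mu(T>t),\qquad x(t,v)=\mu(T>t,\ V\le v).
$$

Under $\mu$, the variable $Q=q(T)$ is uniform on $(0,1)$. On the event that somebody bids, the opener's time and valuation have law

$$
\varphi'(q(t))\,\mu(dt,dv), \tag{A.1}
$$

which has the same null sets as $\mu$. By Lemma 1, after an opening bid at time $t$, the distribution function of $W$ is

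$$
G_t(w)=\frac{\varphi'(x(t,w))}{\varphi'(q(t))},\qquad w\ge0. \tag{A.2}
$$

It has no atoms on $(0,\infty)$. Since $\Pr(N\ge2)>0$, the function $\varphi'$ is strictly increasing on $[0,1)$.

*Step 1: The opener has possible challengers just above and just below her.* Call $v$ a *two-sided point* of a measure if the measure charges both $(v-\eta,v)$ and $(v,v+\eta)$ for every $\eta>0$. A finite atomless measure on the line is concentrated on its two-sided points, because the other points of its support are endpoints of complementary intervals and hence countable.

For rational $t'$, the measure $x(t',dv)=\mu(T>t'\mid V=v)\,dF(v)$ is atomless. Hence $F$-almost every $v$ with $\mu(T>t'\mid V=v)>0$ is a two-sided point of it. Such a $v$ is also a two-sided point of the larger measure $x(t,dv)$ for every $t<t'$.

Given $V$, the time $T$ has no atoms, so it is almost surely strictly below its conditional essential supremum. There is therefore almost surely a rational $t'$ above the realized time with $\mu(T>t'\mid V)>0$. It follows that, for $\mu$-almost every $(t,v)$, the point $v$ is two-sided for $x(t,\cdot)$ and for $G_t$. In particular,

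$$
0<x(t,v)<q(t)\quad\text{for }\mu\text{-almost every }(t,v). \tag{A.3}
$$

The opener thus loses with positive probability, so logs with two or more labels occur. This forces $\Pr(\tilde N\ge2)>0$, and the conclusions of this step also hold for $\tilde{\mathcal S}$.

*Step 2: The law of the opener's valuation is identified.* Almost every opening bid $h$ is regular for both structures and has $D(h)=0$. Fix such a bid, at time $t$. By Lemma 2, all four pairings end almost surely. By (2), the side with the higher valuation wins, and $V=W$ has probability zero.

In the pairing $(A,C)$, the probability that the opener loses given $W=w$ is $\nu_h(0,w]$. In $(\tilde A,C)$, it is $\tilde\nu_h(0,w]$. Lemma 2 shows that

$$
Z(w)=\nu_h(0,w]-\tilde\nu_h(0,w]
$$

vanishes for $G_t$-almost every $w$. Retaining $\tilde C$ instead shows that it vanishes for $\tilde G_t$-almost every $w$.

Let $\rho$ be the sum of these two laws restricted to $(0,\infty)$. It is atomless. By Step 1, for almost every $h$, both $\nu_h$ and $\tilde\nu_h$ are concentrated on its two-sided points.

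If $\rho$ charges $(w,w+\eta)$ for all $\eta>0$, right continuity gives $Z(w)=0$. For any other $w\ge0$, let $w'=\sup\{y>w:\rho(w,y]=0\}$. No point of $(w,w']$ is two-sided, so $Z(w)=Z(w')$. Either $w'=\infty$ or the preceding case applies to $w'$, and in both cases $Z(w')=0$. Thus $\nu_h=\tilde\nu_h$. By (A.1),

$$
\varphi'(q(t))\,\mu(dt,dv)=\tilde\varphi'(\tilde q(t))\,\tilde\mu(dt,dv). \tag{A.4}
$$

Now retain $A$ and replace $C$ by $\tilde C$. Lemma 2 preserves the opener's probability of winning given her valuation. Therefore

$$
G_t(v)=\tilde G_t(v)\quad\text{for }\mu\text{-almost every }(t,v). \tag{A.5}
$$

*Step 3: Reduction to one function.* The probability of no bid by time $t$ is observed, so $\varphi(q(t))=\tilde\varphi(\tilde q(t))$ and $\varphi(0)=\tilde\varphi(0)$. Put $g=\tilde\varphi^{-1}\circ\varphi$. This is an increasing homeomorphism of $[0,1]$, analytic on $(0,1)$, with

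$$
\tilde q=g(q),\qquad g'(z)=\varphi'(z)/\tilde\varphi'(g(z)).
$$

Both $\mu$ and $\tilde\mu$ are concentrated on $\{0<q(t)<1\}$. Equation (A.4) therefore says that $d\tilde\mu=g'(Q)\,d\mu$, and hence

$$
\tilde x(t,v)=\mathbb E_\mu\bigl[g'(Q)\,\mathbf 1\{T>t,\ V\le v\}\bigr]. \tag{A.6}
$$

Substitute (A.2) into (A.5) and suppress the arguments $(t,v)$. This gives

$$
\tilde\varphi'(\tilde x)=\frac{\varphi'(x)}{g'(q)}
=\tilde\varphi'(g(x))\,\frac{g'(x)}{g'(q)}
\qquad\mu\text{-almost everywhere}. \tag{A.7}
$$

*Step 4: The function $g$ is the identity.* We first show that $g'$ is constant or strictly monotone on some interval $(0,q_0)$. Write $\varphi(z)-\varphi(0)=z^j\psi(z)$ and $\tilde\varphi(y)-\varphi(0)=y^l\tilde\psi(y)$, where $j,l\ge1$ and $\psi,\tilde\psi$ are analytic and positive at zero. For small $\zeta>0$, the number $y=g(\zeta^l)$ solves

$$
y\,\tilde\psi(y)^{1/l}=\zeta^j\,\psi(\zeta^l)^{1/l}.
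$$

The left side has an analytic inverse near zero. Thus $g(\zeta^l)$ extends analytically to $\zeta=0$, and $g'(\zeta^l)$ extends meromorphically. The derivative of a nonconstant meromorphic function has no zeros in some punctured neighborhood of zero, which proves the assertion.

Since $Q$ is uniform, we can choose $(t,v)$ satisfying (A.3) and (A.7) with $q(t)<q_0$. Restricted to the event $\{T>t,V\le v\}$, the law of $Q$ has mass $x$, has density at most one, and lies in $(0,q]$.

Suppose $g'$ is strictly increasing on $(0,q_0)$. Among measures with these three properties, Lebesgue measure on $(0,x)$ minimizes the integral of $g'$. Equation (A.6) gives

$$
\tilde x\ge\int_0^xg'(z)\,dz=g(x).
$$

But $x<q$ gives $g'(x)<g'(q)$. Since $\tilde\varphi'$ is strictly increasing, (A.7) then gives $\tilde x<g(x)$, a contradiction. If $g'$ is strictly decreasing, both inequalities reverse and again conflict.

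Hence $g'$ is constant near zero, and by analyticity on all of $(0,1)$. Since $g(0)=0$ and $g(1)=1$, the function $g$ is the identity. Thus $\tilde\varphi=\varphi$ and $\tilde\mu=\mu$, and so $\tilde F=F$. ∎

### Proof of Theorem 2

*Step 1: Comparison at one history.* Let $h$ be regular for both structures, with $\kappa_\eta(h)\ge\kappa$, and put $\delta_h=\sqrt{2/\kappa}\,D(h)$. We claim that for $0\le y\le\bar r$,

$$
\nu_h(y+s,\infty)\le\tilde\nu_h(y,\infty)+\delta_h,
\qquad
\tilde\nu_h(y+s,\infty)\le\nu_h(y,\infty)+\delta_h. \tag{A.8}
$$

If $y<p(h)$, both right sides are at least one. Otherwise let $E=\{y+\Delta<W\le y+\Delta+\eta\}$. This event has the same probability, at least $\kappa$, in the pairings $(A,C)$ and $(\tilde A,C)$. Conditioning on it multiplies squared Hellinger distance by at most $1/\kappa$. By Lemma 2, conditional probabilities of outcomes in the two pairings differ by at most $\delta_h$.

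The event $E$ is independent of the leader's valuation in each pairing, and $(A,C)$ ends almost surely. Applying (2),

$$
\begin{aligned}
\nu_h(y+s,\infty)&\le\Pr(A\text{ wins}\mid E)\le\Pr(\tilde A\text{ wins}\mid E)+\delta_h\le\tilde\nu_h(y,\infty)+\delta_h,\\
\nu_h(0,y]&\le\Pr(A\text{ loses}\mid E)\le\Pr(\tilde A\text{ loses}\mid E)+\delta_h\le\tilde\nu_h(0,y+s]+\delta_h.
\end{aligned}
$$

Taking complements in the second line proves (A.8).

*Step 2: Control of $D$ along the log.* Let $\pi_n$ and $\tilde\pi_n$ be densities, relative to a common measure, of the subprobability laws of the first $n$ bids. Where $\tilde\pi_n(h)=0$, set $D(h)=\sqrt2$ and choose $\tilde\nu_h$ arbitrarily. Then (A.8) is trivial there, and $P$-almost every other nonempty history is regular for both structures.

Put $\alpha(h)=1-D(h)^2/2\in[0,1]$. The logs that begin with $n$-bid histories in a set $H_n$ contribute to $\varepsilon^2$ the amount

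$$
\int_{H_n}\bigl(\pi_n+\tilde\pi_n-2\alpha\sqrt{\pi_n\tilde\pi_n}\bigr)
\ \ge\ \int_{H_n}\pi_n(1-\alpha^2)
\ \ge\ \frac12\int_{H_n}\pi_nD^2.
$$

Take $H_n$ to be the set of histories at which $D$ first exceeds $u$ at bid $n$. The corresponding sets of logs are disjoint. Summing over $n\ge1$, and setting $D=0$ for the empty log, gives $P(D(L)>u)\le2\varepsilon^2/u^2$. Consequently

$$
\mathbb E\,D(L)\le\int_0^\infty\min(1,2\varepsilon^2/u^2)\,du=2\sqrt2\,\varepsilon. \tag{A.9}
$$

*Step 3: Part (i).* Whether the auction ends at $h$ depends only on the challengers' plans. Given $L=h$, the winner's valuation therefore has law $\nu_h$ under $\mathcal S$ and $\tilde\nu_h$ under $\tilde{\mathcal S}$. For the empty log, take both laws to be the point mass at zero.

Integrate (A.8) against $P$. By (A.9), the terms $\delta_h$ contribute at most $4\varepsilon/\sqrt\kappa$. Logs with insufficient overlap contribute at most $P(\kappa_\eta(L)<\kappa)$. Replacing $P$ by $\tilde P$ in the integral of $\tilde\nu_h$ costs at most $\varepsilon$. Since $\kappa\le1$, this proves (4) even with $e-\varepsilon$ in place of $e$.

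*Step 4: Part (ii).* For $r\in[v_0,\bar r]$, write $r^-=\max(v_0,r-s)$. We have

$$
(r^--v_0)S^*(r^-)\ge(r-v_0)\tilde S^*(r)-s-\bar r(e-\varepsilon).
$$

If $r-s\ge v_0$, this follows from Step 3 at $y=r-s$. Otherwise the left side is zero and the right side is nonpositive. Also $\mathbb E\min(B,r^-)\le\tilde{\mathbb E}\min(B,r)+\bar r\varepsilon$. These inequalities and their counterparts with the structures interchanged give

$$
\Pi(r^-)\ge\tilde\Pi(r)-s-\bar re,
\qquad
\tilde\Pi(r^-)\ge\Pi(r)-s-\bar re.
$$

Hence, for every $r\in[v_0,\bar r]$,

$$
\Pi(\hat r)\ge\tilde\Pi(\tilde r)-s-\bar re
\ge\tilde\Pi(r^-)-s-\bar re
\ge\Pi(r)-2s-2\bar re.\qquad∎
$$

### Proof of Corollary 1

Let $z(h)$ be the probability that the auction ends at $h$, given that it reaches $h$. Almost every final history has $z(h)>0$. At a nonempty such history, Assumption 1(b) implies that all labeled challengers have valuations at most $p(h)+\Delta$ with positive probability.

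The hypotheses give $k(v,h)>0$ for all $v$. By Lemma 1, the silent group is nonempty with positive probability, and its members' valuations have a positive density relative to $F$. Hence $W$ falls in any nondegenerate subinterval of $(p(h)+\Delta,u)$ with positive probability.

If $\bar r+\Delta+\eta<u$, every window in the definition of $\kappa_\eta(h)$ contains one of finitely many such subintervals of length $\eta/2$. Thus $\kappa_\eta(L)>0$ almost surely.

When $\varepsilon=0$, let $\kappa\downarrow0$ and then $\eta\downarrow0$ in (4). Right continuity gives (4) with $s=2\Delta$ and $e=0$. Step 4 of the preceding proof applies with these values. ∎

### Proof of Corollary 2

*Part (i).* Let $\lambda=\mathbb EN$, let $f_0$ be the lower bound on the density, and let $\bar n$ be the mean number of bids. By Lemma 1, silent valuations form a Poisson process with intensity $\lambda k(v,h)\,dF(v)$.

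Consider the event that exactly one challenger has a valuation above $p(h)+\Delta$, that she is silent, and that her valuation lies in a given window $I$. Its probability is

$$
\Pr(W\le p(h)+\Delta\mid h)\;\lambda\int_Ik(v,h)\,dF(v).
$$

The first factor is at least $z(h)$. For $\eta\le1$, it follows that $\kappa_\eta(L)\ge\min\{1,\lambda f_0\,\eta\,z(L)K(L)\}$.

An auction that reaches $h$ ends there with probability $z(h)$. Summing over the number of bids gives $P(L\text{ is nonempty},\ z(L)<\eta)\le\bar n\eta$. Markov's inequality gives $P(K(L)<\eta^{1/\gamma})\le\eta\,\mathbb EK(L)^{-\gamma}$. With $\kappa=\min(1,\lambda f_0)\,\eta^{2+1/\gamma}$, we obtain

$$
e\le\frac{6\,\varepsilon_0\,\eta^{-1-1/(2\gamma)}}{\sqrt{\min(1,\lambda f_0)}}
+\bigl(\bar n+\mathbb EK(L)^{-\gamma}\bigr)\eta.
$$

The choice of $\eta$ means that $\varepsilon_0=\eta^{2+1/(2\gamma)}$, so the right side is a constant multiple of $\eta$. Theorem 2(ii) gives the claim.

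*Part (ii).* Consider a candidate at Hellinger distance $\varepsilon>\varepsilon_0$ from the truth. Markov's inequality for the square root of the likelihood ratio shows that its likelihood is at least that of the truth with probability at most $(1-\varepsilon^2/2)^J\le\delta/M$. A union bound and part (i) complete the proof. ∎
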